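# How Many Robots Must Fly in Training? Exact Size-Generalization Thresholds for Heterogeneous Deep Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned models of aerodynamic interaction are trained on a few multirotors and then flown in much larger swarms. We determine how large the training swarms have to be. Suppose that the true interaction is a heterogeneous deep set with $h$ latent variables, of which the measured force resolves $q$ and a single neighbor excites $r$. Let the learned model be any Lipschitz deep set of latent width $H\ge h$, for instance a spectrally normalized ReLU network. For all values of the four parameters, we prove that

$$k^*=H+h-r+2-\max\{q,\,r-1\}$$

training neighbors always suffice and that $k^*-1$ do not. With $k^*$ neighbors, a uniform training error $\varepsilon$ forces the true encoder to lie within $O(\varepsilon)$ of a linear image of the learned one. The prediction error with $n$ neighbors is then $O(n\varepsilon+\Delta)$, where $\Delta$ is a latent distance computed from the learned network alone. With one neighbor fewer, a model can be exact in training, report $\Delta=0$, and still be wrong. In the best case three robots in collision-free flight are enough, and each superfluous latent coordinate costs exactly one more robot. We also obtain a tracking guarantee that is independent of the size of the team.

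## I. Introduction

Multirotors in a dense formation disturb one another through their downwash, and a controller that predicts this disturbance can fly them much closer together. The data needed to learn the prediction are hard to obtain. Dense flight is unsafe until a good model exists, and the configuration space grows exponentially with the number of vehicles. The model therefore has to be learned from small teams.

Neural-Swarm2 [1] showed that this can work. It encodes each neighbor by a network that depends on the neighbor's type, adds the encodings, and decodes the sum into a force. A model trained with at most three vehicles was accurate with five and still useful with sixteen. Its authors left the theory of this effect as an open direction. Their representation theorem concerns a fixed number of neighbors, and their stability theorem assumes a bound on the model error for the swarm being flown.

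The difficulty is that a network can fit small swarms for the wrong reason. It may use its latent vector to store the individual neighbors, in place of the physical quantities that add up. Such a code can fail when one more neighbor arrives, even though the latent vector looks like one seen in training.

In this paper, we find the exact training size at which this becomes impossible. The table lists special cases, with $h,q,r$ as in Definition 1.

| True interaction | Training neighbors $k^*$ |
|---|---|
| General ($q=r=1$) | $H+h$ |
| The force resolves all latent variables ($q=h$) | $H-r+2$ |
| One neighbor excites all of them ($r=h$, $q<h$) | $H-h+3$ |
| Both ($q=r=h$) | $H-h+2$ |

On the learning side, Theorem 2 proves sufficiency, with an error linear in the training error. It holds for every Lipschitz model that fits the data, whatever its depth, number of parameters or training algorithm. Theorems 7 and 8 prove necessity. On the control side, Theorem 9 replaces the bounded-error assumption of [1] by an error measured on small swarms and a condition that a planner can check. The paper is theoretical and reports no new flight tests.

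## II. Related Work

Deep sets were introduced for downwash prediction in [2], where training with three vehicles performed much better than training with two. The heterogeneous version is due to [1]. Load-stand measurements in [3] confirm that downwash forces combine nonlinearly, and that work also raises the question of generalization to more vehicles.

The representation theory of deep sets [4], [5] asks how wide the latent space must be for a given set size. Transfer between sizes is studied in [6] through continuity in a limit space, with errors that decay as the training size grows. Minimax rates are obtained in [7] when an exact, norm-preserving transfer operator between sizes is given. Here the training size is fixed and no such operator is assumed.

The closest results are [8] and [9]. Ahuja and Mansouri [8] prove length generalization and linear identification for deep sets with restricted decoders, such as diffeomorphisms. Wehenkel et al. [9] show, under regularity assumptions, that a mean-pooled encoder trained on sets of size at most two recovers the sufficient statistic of an exponential family. They also note the Hyers–Ulam stability of the functional equation involved. In our setting, $k^*=2$ only in the corner $H=h=q=r$.

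For a decoder that is a sum of exponentials, our question becomes one about uniqueness of tensor decompositions [10] and of mixtures observed in groups [11]. Those results use the multilinear structure of both competing models. Our decoders are unknown, and the learned one is only Lipschitz.

Several proof ideas come from elsewhere. Banakh, Jabłońska and Jabłoński [12] bound the volume of a sum of $m$ connected sets in $\mathbb R^m$ by extending them periodically, which gives the case $r=1$ of Lemma 1. We combine their idea with affine approximation of Lipschitz maps, in the spirit of [13]. Lemma 5 is the Borsuk–Ulam bisection argument of [14], which we iterate as in [15]. Our counterexamples are related to the classical non-uniqueness in Prony's moment problem.

To our knowledge, the following are new: i) the exact threshold; ii) linear stability at that threshold, uniformly over Lipschitz models; iii) the exact cost of excess latent width; and iv) a tracking guarantee for arbitrary team sizes derived from small-swarm data.

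## III. Problem Statement

### A. Heterogeneous Swarms

There are $K$ robot types. The relative state of a neighbor of type $a$ lies in a compact set $\mathcal X_a\subset\mathbb R^d$. We assume that any two of its points are joined in it by a path whose length is at most a constant times their distance. A cuboid qualifies, with or without a safety region cut out around the robot.

Each $\mathcal X_a$ contains an *exit state*, for instance on the boundary of the interaction volume, where the neighbor has no effect. We glue the sets $\mathcal X_a$ at their exit states. This gives a compact space $\mathcal X$, with the shortest-path metric and a base point $o$ meaning "absent".

A swarm with $n$ neighbors is a tuple $S\in\mathcal X^n$, so it involves $n+1$ robots. Padding with $o$ includes all smaller swarms in $\mathcal X^n$. An *encoder* is a Lipschitz map $\psi:\mathcal X\to\mathbb R^m$ with $\psi(o)=0$, that is, one map per type. A network meets this condition if its value at the exit state is subtracted as part of the architecture. We write

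$$\psi(S)=\sum_{x\in S}\psi(x),\qquad \Sigma_k(\psi)=\{\psi(S):S\in\mathcal X^k\},\qquad \mathcal C(\psi)=\operatorname{conv}\big(\pm\psi(\mathcal X)\big).$$

The true interaction, or *law*, is $F(S)=\rho(\phi(S))$, with encoder $\phi:\mathcal X\to\mathbb R^h$ and decoder $\rho:\mathbb R^h\to\mathbb R^D$. The output stacks the measured forces and torques for all types of receiving robot. The environment is held at a fixed state and absorbed into the decoder.

**Definition 1 (signature).** Let $1\le q,r\le h$. A law has signature $(h,q,r)$ if:

1. $\phi(\mathcal X)$ spans $\mathbb R^h$, $\rho$ is $C^1$, and for each $w\ne0$ its Jacobian satisfies $\partial\rho(u)w\neq0$ for almost every $u$;
2. $\partial\rho$ has rank at least $q$ almost everywhere;
3. near some interior point of some $\mathcal X_a$, the map $\phi$ is $C^1$ with rank at least $r$.

Condition 1 says that no latent variable is redundant. If $\rho$ is real analytic and $F$ is not constant, it can always be arranged: restrict $\rho$ to the span of $\phi(\mathcal X)$ and factor out the directions along which it is constant.

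**Example 1 (wakes and drag).** Let $\phi(x)\in\mathbb R^3$ be the air velocity that a neighbor induces at the robot, and let $\rho(u)=(c_1+c_2|u|)u$ with $c_1,c_2>0$. If one neighbor can vary the three components independently, the signature is $(3,3,3)$.

### B. Learned Models and the Objective

A *model* is $\hat F(S)=\hat\rho(\hat\phi(S))$, where the encoder $\hat\phi:\mathcal X\to\mathbb R^H$ and the decoder $\hat\rho:\mathbb R^H\to\mathbb R^D$ are $\gamma$-Lipschitz. Spectral normalization provides this property. We take $H\ge h$. The *training error* and the *coverage gap* are

$$\varepsilon_k=\max_{T\in\mathcal X^k}|F(T)-\hat F(T)|,\qquad \Delta_k(S)=\min_{T\in\mathcal X^k}|\hat\phi(S)-\hat\phi(T)|.$$

The gap involves only the learned encoder, and any stored training swarm gives an upper bound on it. Our objective is to bound the error on $n$ neighbors by a multiple of $n\varepsilon_k+\Delta_k(S)$.

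**Example 2 (both terms are needed).** For Lipschitz $\rho$, take $\hat\phi=\phi$ and add $\operatorname{dist}(\cdot,\Sigma_k(\phi))$ to one output of $\rho$. Then $\varepsilon_k=0$ and the error equals $\Delta_k(S)$.

Next take $\mathcal X=[-1,1]$, $\phi(x)=x$, $\hat\phi(x)=x+\eta|x|$ and identity decoders. Place $n/2$ neighbors at each endpoint, with $0<n\eta\le1$. Then $\Delta_k(S)=0$ and the error is $n\varepsilon_k/k$.

Throughout, $L$ is a Lipschitz constant of $\rho$ on $\Sigma_k(\phi)\cup\{\phi(S)\}$. For every $T\in\mathcal X^k$,

$$|F(S)-\hat F(S)|\le L|\phi(S)-\phi(T)|+\varepsilon_k+\gamma|\hat\phi(S)-\hat\phi(T)|.\tag{1}$$

The task is to control the first term: swarms that look alike to the network must be physically alike.

## IV. Size Generalization of Learned Interactions

We first show that small swarms fill a definite fraction of any latent space. We then use this to recover the true encoder, draw consequences, and give a variant with explicit constants. The letters $c,C$ denote positive constants that may change from line to line.

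### A. Latent Volume Filled by Small Swarms

**Lemma 1.** *Let the encoder $\phi$ satisfy condition 3 of Definition 1, and let $m\ge h$. There is $c>0$, depending only on $\mathcal X$, $\phi$ and $m$, with the following property. If $\psi:\mathcal X\to\mathbb R^m$ is an encoder and $\phi=B\psi$ for some linear map $B$, then*

$$\operatorname{vol}\Sigma_{m-r+1}(\psi)\ge c\,\operatorname{vol}\mathcal C(\psi).$$

*Proof.* We may assume that $\psi(\mathcal X)$ spans $\mathbb R^m$. We will choose $\theta\in(0,1)$ and then $\delta\in(0,1)$. Until the last line, the constants depend on neither.

*Normalization.* Call $\psi(x)-\psi(x')$ a short chord if $\operatorname{dist}(x,x')\le\delta$. Short chords span $\mathbb R^m$, because $\mathcal X$ is path connected. Choose $m$ of them with the largest absolute determinant. The statement is invariant under invertible linear maps, so we may assume that they are

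$$\psi(x_i)-\psi(x_i')=\delta e_i,\qquad i=1,\dots,m.$$

By maximality and Cramer's rule, every short chord has $\ell_\infty$-norm at most $\delta$. Subdividing a shortest path gives

$$|\psi(x)-\psi(x')|_\infty\le\operatorname{dist}(x,x')+\delta.$$

Hence $\operatorname{vol}\mathcal C(\psi)\le C$. Also $|Be_i|\le\operatorname{Lip}\phi$, so $\|B\|\le C$.

*One neighbor supplies $r$ directions.* Condition 3 gives a Lipschitz map $s$ from the closed unit ball of $\mathbb R^r$ into $\mathcal X$ with $|\phi(s(w))-\phi(s(w'))|\ge c|w-w'|$. Thus $f=\psi\circ s$ satisfies

$$c|w-w'|\le|f(w)-f(w')|\le C(|w-w'|+\delta).\tag{2}$$

We claim that if $\delta$ is small enough in terms of $\theta$, every $f$ satisfying (2) is nearly affine on some ball in its domain. Precisely, there are a center $w_0$, a radius $t\ge\delta/\theta$, and a linear map $J$ with $c|w|\le|Jw|\le C|w|$, such that

$$|f(w_0+w)-f(w_0)-Jw|\le\theta t\qquad(|w|\le t).$$

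Otherwise take counterexamples $f_l$ with $\delta_l\to0$, translated so that $f_l(0)=0$. By (2) and the Arzelà–Ascoli argument, a subsequence converges uniformly to a bi-Lipschitz map with constants $c,C$. By Rademacher's theorem, the limit is differentiable at an interior point. Its derivative there and a fixed small ball around that point work for all large $l$, a contradiction.

By the Cauchy–Binet formula, some $r\times r$ minor of $J$ has absolute value at least $c$. After permuting coordinates, the matrix $W=[J,e_{r+1},\dots,e_m]$ therefore satisfies $\|W^{-1}\|\le C$.

*Each further neighbor supplies one direction.* For $i>r$, let $g_i:[0,\delta]\to\psi(\mathcal X)$ follow $\psi$ along a shortest path from $x_i'$ to $x_i$. Extend it continuously to $\mathbb R$ by $g_i(\tau+\delta)=g_i(\tau)+\delta e_i$. Then $|g_i(\tau)-g_i(0)-\tau e_i|_\infty\le2\delta$. For $\xi=(w,\tau_{r+1},\dots,\tau_m)$ with $|\xi|\le t$, put

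$$G(\xi)=f(w_0+w)+\sum_{i>r}g_i(\tau_i)=G(0)+W\xi+e(\xi).$$

The remainder $e$ is continuous and $|e(\xi)|\le C\theta t$.

For $z\in[0,\delta]^m$, the map $\xi\mapsto W^{-1}(z-e(\xi))$ has values of norm at most $C\theta t$. Fix $\theta$ so that this is at most $t$, and then fix $\delta$. Brouwer's theorem gives a fixed point, at which $G(\xi)=G(0)+z$.

All values of $G$ lie in $\Sigma_{m-r+1}(\psi)+\delta\mathbb Z^m$. So $\Sigma_{m-r+1}(\psi)$ projects onto the torus $\mathbb R^m/\delta\mathbb Z^m$, and its volume is at least $\delta^m\ge c\operatorname{vol}\mathcal C(\psi)$. ∎

The constant does not depend on the conditioning or the Lipschitz constant of $\psi$. The lemma therefore applies to learned features that are arbitrarily close to redundant.

### B. Recovery of the Encoder

**Theorem 2.** *Let the law have signature $(h,q,r)$, and let*

$$k\ge k^*=H+h-r+2-\max\{q,r-1\}.$$

*There is a constant $C$, depending only on the law, $H$ and $\gamma$, such that every model admits a linear map $A:\mathbb R^H\to\mathbb R^h$ with*

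$$\|A\|\le C,\qquad\max_{x\in\mathcal X}|\phi(x)-A\hat\phi(x)|\le C\varepsilon_k.\tag{3}$$

*Moreover, for every $n\ge k$ and every $S\in\mathcal X^n$,*

$$|F(S)-\hat F(S)|\le C(1+L)\big(n\varepsilon_k+\Delta_k(S)\big).\tag{4}$$

*Proof.* If $T$ attains $\Delta_k(S)$, then (3) gives $|\phi(S)-\phi(T)|\le C\Delta_k(S)+2Cn\varepsilon_k$. So (4) follows from (1). Since $\varepsilon_k$ is nondecreasing in $k$, it suffices to prove (3) for $k=k^*$. Note that

$$k^*=\min\{H+h-q-r+2,\;H+h-2r+3\}.$$

Steps 1–4 treat the first value and Step 5 treats the second. For Steps 1–4, put

$$j=H-q+1,\qquad m=h+j,\qquad k=m-r+1,$$

and let $\varepsilon>\varepsilon_k$ be arbitrary. No constant below depends on the model or on $\varepsilon$.

*Step 1: coordinates.* Let $\mathbb B$ be the unit ball of $\mathbb R^{h+H}$. John's ellipsoid theorem, applied in the span of $\mathcal C(\phi,\hat\phi)$, gives a square matrix $Q$ with

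$$Q\mathbb B\subset\mathcal C(\phi,\hat\phi)\subset\sqrt{h+H}\,Q\mathbb B.$$

Split $Q$ into its first $h$ rows $Q_1$ and its last $H$ rows $Q_2$. Both encoders are bounded by $C$, so $\|Q\|\le C$. Since $\phi(\mathcal X)$ spans $\mathbb R^h$, the singular values of $Q_1$ are at least $c$.

Hence $M=Q_2Q_1^{+}$ has norm at most $C$, and the rows of $Q_2-MQ_1$ are orthogonal to those of $Q_1$. After an orthogonal change of coordinates in $\mathbb R^H$, they are also mutually orthogonal, with lengths $C\ge\sigma_1\ge\dots\ge\sigma_H\ge0$. For $\chi=\hat\phi-M\phi$ we obtain

$$cR\subset\mathcal C(\phi,\chi)\subset CR,\qquad R=[-1,1]^h\times\prod_{i=1}^H[-\sigma_i,\sigma_i].$$

Write $\Sigma=\Sigma_k(\phi,\chi)\subset CR$. Any two points $(u,y),(u',y')$ of $\Sigma$ come from training swarms, so

$$|\rho(u)-\rho(u')|\le2\varepsilon+\gamma|M(u-u')+y-y'|.\tag{5}$$

Let $\pi_i$ be the projection that keeps $u$ and the first $i$ coordinates of $y$. Let $V_i=\sigma_1\cdots\sigma_i$, with $V_0=1$. For $0\le i\le j$, Lemma 1 applied to $(\phi,\chi_1,\dots,\chi_i)$ gives

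$$\operatorname{vol}\pi_i\Sigma\ge cV_i.\tag{6}$$

On the other hand, for every measurable $E\subset\mathbb R^h$,

$$\operatorname{vol}\{p\in\pi_i\Sigma:\ p\text{ lies over }E\}\le CV_i\operatorname{vol}E.\tag{7}$$

*Step 2: $\sigma_j\le C\varepsilon$.* We may assume $\sigma_j\ge\varepsilon$. At a point where $\partial\rho$ has rank at least $q$, there is a coordinate projection $P:\mathbb R^h\to\mathbb R^{h-q}$ such that $(\partial\rho,P)$ is injective. On a small ball $U$ around that point,

$$|u-u'|\le C_U\big(|\rho(u)-\rho(u')|+|P(u-u')|\big).\tag{8}$$

Finitely many such balls cover $\Sigma_k(\phi)$ up to a set of any prescribed small volume. By (6) and (7), we can fix a finite family, independent of the model, over which at least half of the volume of $\pi_j\Sigma$ lies. For one ball $U$ of the family, the set $\Sigma_U=\{(u,y)\in\Sigma:u\in U\}$ thus satisfies $\operatorname{vol}\pi_j\Sigma_U\ge cV_j$.

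Define $\Pi(u,y)=(Pu,\,Mu+y)$. This linear map has norm at most $C$ and takes values in $\mathbb R^{h-q+H}=\mathbb R^{m-1}$. By (5) and (8),

$$|z-z'|\le C\big(|\Pi z-\Pi z'|+\varepsilon\big)\qquad(z,z'\in\Sigma_U).\tag{9}$$

Composing a linear map with $\Pi$ multiplies each singular value by at most $\|\Pi\|$. So $\Pi(CR)$ lies in an ellipsoid of $\mathbb R^{m-1}$ with semi-axes $C,\dots,C$ ($h$ times) and $C\sigma_1,\dots,C\sigma_{j-1}$. We may take all of these to be at least $\varepsilon$.

This ellipsoid is covered by $CV_{j-1}\varepsilon^{-(m-1)}$ sets of diameter $\varepsilon$. By (9), $\pi_j\Sigma_U\subset\mathbb R^m$ is covered by equally many sets of diameter $C\varepsilon$. Therefore $cV_j\le C\varepsilon V_{j-1}$, which is the assertion.

*Step 3: an inequality on the convex hull.* We show that

$$|w|\le C(|v|+\varepsilon)\qquad\text{for all }(w,v)\in\mathcal C(\phi,\hat\phi).\tag{10}$$

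Let $i\le j$ be the largest index with $\sigma_i>0$, or $i=0$ if there is none. Put $\pi=\pi_i$ and $Y=\pi\Sigma$. By Step 2, the coordinates dropped by $\pi$ are at most $C\varepsilon$ in absolute value on $CR$.

Fix $(w,v)$, and let $z=(w,v-Mw)\in CR$. The function $f(p)=\int_0^1\mathbf 1_Y(p+t\pi z)\,dt$ has integral $\operatorname{vol}Y\ge cV_i$, and its support has volume at most $CV_i$. By Fubini's theorem and the Cauchy–Schwarz inequality,

$$\int_{-1}^1\operatorname{vol}\big(Y\cap(Y-t\pi z)\big)\,dt\ \ge\ \int f^2\ \ge\ cV_i.$$

Let $\Omega=\Sigma_k(\phi)\times[-1,1]$. Let $\Omega_z\subset\Omega$ be the compact set of pairs $(u,t)$ for which some $p\in Y$ over $u$ has $p+t\pi z\in Y$. By (7), $\operatorname{vol}\Omega_z\ge c_0$ for a constant $c_0>0$.

We claim that there is a constant $\kappa>0$ such that, whenever $|w|\le\max|\phi|$,

$$\operatorname{vol}\{(u,t)\in\Omega:\ |\rho(u+tw)-\rho(u)|<\kappa|w|\}<c_0.\tag{11}$$

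For $0\le s\le\max|\phi|$ and a unit vector $\omega$, define

$$g_{s,\omega}(u,t)=\int_0^t\partial\rho(u+\tau s\omega)\,\omega\,d\tau.$$

For $s>0$ this equals $(\rho(u+ts\omega)-\rho(u))/s$. It depends continuously on $(s,\omega)$, uniformly on $\Omega$. If no $\kappa$ worked, compactness would give some $g_{s,\omega}$ that vanishes on a set of volume at least $c_0$. Its $t$-derivative $\partial\rho(u+ts\omega)\omega$ would vanish almost everywhere on that set. This contradicts condition 1 of Definition 1 and proves (11).

Consequently some $(u,t)\in\Omega_z$ has $|\rho(u+tw)-\rho(u)|\ge\kappa|w|$. Lift the corresponding points $p$ and $p+t\pi z$ to $\Sigma$. The lifts differ by $tz$, up to an error $C\varepsilon$ in the dropped coordinates. Now (5) gives $\kappa|w|\le C\varepsilon+\gamma|v|$, which is (10).

*Step 4: duality.* By (10), for each coordinate $l$,

$$\max_{(w,v)\in\mathcal C(\phi,\hat\phi)}\ \min_{|a|\le C}\ (w_l-a\cdot v)\le C\varepsilon.$$

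The minimax theorem gives one vector $a_l$ with $|a_l|\le C$ that works for all $(w,v)$. The hull is symmetric, so $|\phi_l-a_l\cdot\hat\phi|\le C\varepsilon$ on $\mathcal X$. Take the $a_l$ as the rows of $A$. Letting $\varepsilon\downarrow\varepsilon_k$ and passing to a limit point of these matrices proves (3) for $k=H+h-q-r+2$.

Steps 1–4 used the rank condition on $\rho$ only at points of $\Sigma_k(\phi)$.

*Step 5: neighbors as probes.* Put $k_1=h-r+1$ and $k_2=H-r+2$. By Lemma 1, $\Sigma_{k_1}(\phi)$ has positive volume. By condition 1, for each $u$ and each unit vector $\omega$ there is then $S'\in\mathcal X^{k_1}$ with $\partial\rho(u+\phi(S'))\omega\ne0$. By compactness, finitely many swarms $S_1,\dots,S_b$ serve all $u\in\Sigma_{k_2}(\phi)$ and all $\omega$. Define

$$\rho^+(u)=\big(\rho(u+\phi(S_l))\big)_{l\le b},\qquad\hat\rho^+(v)=\big(\hat\rho(v+\hat\phi(S_l))\big)_{l\le b}.$$

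The decoder $\rho^+$ satisfies condition 1 and has rank $h$ on $\Sigma_{k_2}(\phi)$. The decoder $\hat\rho^+$ is $\sqrt b\,\gamma$-Lipschitz. With the original encoders, their training error on $k_2$ neighbors is at most $\sqrt b\,\varepsilon_{k_1+k_2}$. Steps 1–4 with $q=h$ give (3) for $k=k_1+k_2=H+h-2r+3$. ∎

### C. Consequences

**Corollary 3.** *Under the hypotheses of Theorem 2:*

*(a) If $\varepsilon_k=0$ and both decoders are real analytic, then $\hat F=F$ on swarms of every size.*

*(b) If $H=h$, then (4) holds with $\Delta_k(S)$ replaced by $\operatorname{dist}(\phi(S),\Sigma_k(\phi))$.*

*Proof.* (a) By (3), $\phi=A\hat\phi$. Apply Lemma 1 to $\hat\phi$ as a map into its span $V$, whose dimension lies between $h$ and $H$. Since $k\ge H-r+1$, the set $\Sigma_k(\hat\phi)$ has positive volume in $V$. The analytic map $\rho\circ A-\hat\rho$ vanishes on this set, hence on $V$.

(b) For every unit vector $a$, we have $c\le\max|a\cdot\phi|\le C|A^\top a|+C\varepsilon_k$. If $\varepsilon_k$ is below a small constant, then $\|A^{-1}\|\le C$, and (3) gives

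$$|\hat\phi(S)-\hat\phi(T)|\le C\big(|\phi(S)-\phi(T)|+n\varepsilon_k\big)\qquad(T\in\mathcal X^k).$$

Otherwise this holds because the left side is at most $Cn$. Minimize over $T$. ∎

In Example 1 with $H=3$, part (b) has a physical reading. A swarm of any size is predicted with error $O(n\varepsilon_2)$ whenever two neighbors could have produced the same airflow at the robot.

So far $\varepsilon_k$ ranges over all tuples, as does the representation theorem of [1]. For three robots, the tuples that violate the safety distance $r_s$ can be omitted. Call a pair of neighbors *collision-free* if their positions are at least $r_s$ apart or one of them is absent.

**Corollary 4 (three robots).** *Let $H=h=q=r$. Suppose that condition 3 holds at $h+2$ states whose positions are more than $2r_s$ from each other and from the exit states. Then Theorem 2 and Corollary 3(b) hold for $k=2$, with $\varepsilon_2$, $\Delta_2$ and $\Sigma_2$ taken over collision-free pairs only.*

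*Proof.* Here Lemma 1 is needed only for $m\le h+1$. Choose a map $s$ with a small image near each of the $h+2$ states. For small $\delta$, each of the $m$ paths from $x_i'$ to $x_i$ comes within $r_s$ of at most one image. So some image is clear of all the paths, and we use its map $s$. Then $G$ involves only collision-free pairs, and (6) holds for the restricted set $\Sigma$. The remaining arguments are unchanged. ∎

The guarantee has several further properties.

- **Finite data.** Suppose that the sampled swarms form an $\eta$-net of $\mathcal X^k$, and that label noise and residuals are at most $\eta$. Lipschitz continuity gives $\varepsilon_k=O(\eta)$. This takes $O(\eta^{-kd})$ samples, whatever the deployed size.
- **Shared encoders.** Once (3) holds, (4) follows from (1) for any other pair of Lipschitz decoders that fits equally well. This covers other states of the environment.
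- **Jointly excited variables.** Suppose that $S\mapsto\phi(S)$ is $C^1$ with rank $h$ near an interior point of $\mathcal X^\nu$. In Lemma 1 we may then let $s$ map an $h$-dimensional ball into $\mathcal X^\nu$. The same proof shows that $H-h+2\nu+1$ neighbors suffice, and that $H-h+\nu+1$ suffice when $q=h$.

### D. A Bound with Explicit Constants

The constant in Theorem 2 comes from compactness. When the force determines the latent vector, a second argument gives explicit constants, at the price of taking $k>H$.

**Lemma 5.** *Let $\psi:\mathcal X\to\mathbb R^m$ be an encoder and let $S,T\in\mathcal X^n$. There are swarms $S',T'$ with at most $(n+m)/2$ neighbors each such that*

$$\psi(S')-\psi(T')=\tfrac12\big(\psi(S)-\psi(T)\big).$$

*Proof.* Join the $i$th entry of $T$ to the $i$th entry of $S$ by a path. Translate the $\psi$-images of these paths and concatenate them into a continuous map $g:[0,n]\to\mathbb R^m$, one path per unit interval.

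For a unit vector $\xi\in\mathbb R^{m+1}$, put $t_l=n\sum_{i\le l}\xi_i^2$. The map

$$\xi\mapsto\sum_{l=1}^{m+1}\operatorname{sign}(\xi_l)\big(g(t_l)-g(t_{l-1})\big)$$

is continuous and odd, so it has a zero by the Borsuk–Ulam theorem.

At this zero, the points $t_l$ and the integers cut $[0,n]$ into at most $n+m$ signed intervals. Each sign carries half of $g(n)-g(0)=\psi(S)-\psi(T)$. One sign has at most $(n+m)/2$ intervals, and their endpoints give $S'$ and $T'$. ∎

**Theorem 6.** *Suppose that $|\rho(u)-\rho(u')|\ge\kappa|u-u'|$ on $\Sigma_k(\phi)$, with $\kappa>0$ and $k>H$. Definition 1 is not required. For all $n\ge k$ and $S\in\mathcal X^n$,*

$$|F(S)-\hat F(S)|\le\Big(1+\frac{4Ln}{\kappa(k-H)}\Big)\varepsilon_k+\gamma\Big(1+\frac L\kappa\Big)\Delta_k(S).\tag{12}$$

*Proof.* Let $T$ attain $\Delta_k(S)$, and choose a unit vector $a$ with $a\cdot(\phi(S)-\phi(T))=|\phi(S)-\phi(T)|$. Let $l$ be the least integer with $2^l\ge n/(k-H)$.

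Apply Lemma 5 $l$ times to $\psi=(a\cdot\phi,\hat\phi)$, with $m=H+1$. The resulting swarms $S',T'$ have at most $m+(n-m)2^{-l}<k+1$ neighbors, so they are training swarms. Hence

$$\kappa2^{-l}|\phi(S)-\phi(T)|\le|F(S')-F(T')|\le2\varepsilon_k+\gamma2^{-l}\Delta_k(S).$$

Use $2^l<2n/(k-H)$ and substitute into (1). ∎

## V. Necessary Size of the Training Swarms

We say that a model *fails silently* at $k$ if $\varepsilon_k=0$, while some $S\in\mathcal X^{k+1}$ has $\Delta_k(S)=0$ and $\hat F(S)\ne F(S)$.

In that case $S$ has the same learned encoding as a training swarm with a different true force, so no choice of decoder repairs the model. The bound (4) fails for every $C$. Moreover $\phi$ is not a linear image of $\hat\phi$, so (3) fails at $k$ and at every smaller training size.

The learned decoders below are locally Lipschitz. Composing them with the projection onto a large ball makes them globally Lipschitz and affects no swarm in $\mathcal X^{k+1}$.

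### A. Sharpness for Every Signature

**Theorem 7.** *For all $1\le q,r\le h\le H$, there is an analytic law of signature $(h,q,r)$ for which some model of width $H$ fails silently at $k^*-1$.*

*Proof.* Let $\mathcal X=[0,1]^r$ and $o=0$. We distinguish two cases.

- If $q\ge r$, put $b=r-1$ and $q'=q-b$. Name the coordinates $(t,y_1,\dots,y_b)$, and set $y_0\equiv0$.
- If $q<r$, put $b=r-2$ and $q'=1$. Name the coordinates $(t,y_0,y_1,\dots,y_b)$.

In both cases $0\le q-q'\le b$. Put $h'=h-b$, $H'=H-b$ and $\ell_a=y_0+\log(1+at)$. Define

$$\phi=(\ell_1,\dots,\ell_{h'},y_1,\dots,y_b),\qquad\hat\phi=(\ell_{h'+1},\dots,\ell_{h'+H'},y_1,\dots,y_b).$$

Then $e^{\ell_a(S)}=P_S(a)$, where

$$P_S(a)=e^{y_0(S)}\prod_{x\in S}\big(1+a\,t(x)\big).$$

The degree of this polynomial is the number of neighbors with $t>0$.

Let $Z=\{q'+1,\dots,h'+H'\}$. In the first case, add the node $0$, where $P_S(0)=1$ for all $S$. In both cases $|Z|=k^*$. For $1\le i\le q'$, Lagrange interpolation gives nonzero coefficients $c_{ia}$ with

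$$P(i)=\sum_{a\in Z}c_{ia}P(a)\qquad(\deg P<k^*).\tag{13}$$

If $\deg P=k^*$, the two sides differ by the leading coefficient times $\prod_{a\in Z}(i-a)$, which is nonzero.

For $i\le q'$, define the outputs

$$F_i(S)=P_S(i)-\sum_{a=q'+1}^{h'}c_{ia}P_S(a)+\sum_{l=1}^be^{y_l(S)},$$

$$\hat F_i(S)=\sum_{a\in Z\setminus[1,h']}c_{ia}P_S(a)+\sum_{l=1}^be^{y_l(S)}.$$

Let the remaining outputs of both be $y_1(S),\dots,y_{q-q'}(S)$. These formulas define analytic decoders of $\phi(S)$ and $\hat\phi(S)$.

We check the signature. The components of $\phi$ are linearly independent. Its rank is $r$, as is seen from $\ell_1,y_1,\dots,y_b$ in the first case and from $\ell_1,\ell_2,y_1,\dots,y_b$ in the second. The exponential of every latent coordinate occurs with a nonzero coefficient in some $F_i$, so $\partial\rho\,w\equiv0$ forces $w=0$. By analyticity, condition 1 holds. Finally, $\partial\rho$ has a triangular $q\times q$ submatrix with nonzero diagonal.

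Put $k=k^*-1$, and note that $k\ge H'$. By (13), $\varepsilon_k=0$, while $F(S)\ne\hat F(S)$ whenever $S$ consists of $k+1$ neighbors with $t>0$.

Choose $T$ in the interior of $\mathcal X^k$ with distinct values $t_1,\dots,t_k$. The matrix $\partial\ell_a(T)/\partial t_l=1/(a^{-1}+t_l)$, for $h'<a\le h'+H'$, is a Cauchy matrix and has rank $H'$. So $T\mapsto\hat\phi(T)$ is a submersion there, and $\hat\phi(T)$ is interior to $\Sigma_k(\hat\phi)$. Adding a neighbor close to $o$ with $t>0$ gives the required swarm $S$. ∎

### B. The Cost of Excess Width for Every Law

Theorem 7 uses specially constructed laws. When one neighbor excites all latent variables, the obstruction is present for every law.

**Theorem 8.** *For every law of signature $(h,q,h)$ and every $H\ge h$, some model of width $H$ fails silently at $k=H-h+1$.*

*Proof.* By connectedness, $\phi$ takes arbitrarily small nonzero values. After relabeling the coordinates, there are states $x$ with $|\phi(x)|$ arbitrarily small and $\phi_1(x)\ne0$. Choose distinct $a_1,\dots,a_k>0$ with $a_i\max|\phi_1|\le1/2$, and put

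$$\hat\phi=\big(\log(1+a_1\phi_1),\dots,\log(1+a_k\phi_1),\phi_2,\dots,\phi_h\big).$$

The polynomial $P_S(a)=\prod_{x\in S}(1+a\phi_1(x))$ has $P_S(0)=1$ and $P_S'(0)=\phi_1(S)$. Its values at the $a_i$ are determined by $\hat\phi(S)$.

Let $\hat\rho$ interpolate $P_S$ at $0,a_1,\dots,a_k$, differentiate the interpolant at $0$, and pass the result to $\rho$ along with $\phi_2(S),\dots,\phi_h(S)$. This is exact for $k$ neighbors. For $k+1$ neighbors, the first argument of $\rho$ is wrong by

$$\pm\prod_{i=1}^ka_i\prod_{x\in S}\phi_1(x).\tag{14}$$

Since $r=h$, the set $\phi(\mathcal X)$ has interior. Choose $k$ neighbors $T$ with encodings in that interior, with distinct nonzero values of $\phi_1$, and with $\partial\rho(\phi(T))e_1\ne0$. Condition 1 allows this. By the Cauchy matrix argument, $\hat\phi(T)$ is interior to $\Sigma_k(\hat\phi)$.

Add a neighbor $x$ with $|\phi(x)|$ small and $\phi_1(x)\ne0$. The resulting swarm has $\Delta_k(S)=0$, and (14) is small and nonzero. Near $\phi(T)$, the map $\rho$ is injective on segments parallel to $e_1$. Hence $\hat F(S)\ne F(S)$. ∎

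For every law with $q=r=h$, the threshold is therefore exactly $H-h+2$. For every law with $r=h$, it is $H-h+2$ or $H-h+3$, even if only one force component is measured.

In Example 1, width $3$ needs two training neighbors and width $20$ needs nineteen. The experiments in [1] used width $20$ and two neighbors. A good fit in that regime does not by itself guarantee generalization, so the observed success depends on something further, such as the bias of training or the formations flown.

## VI. Tracking Control for Arbitrary Team Size

Consider $N$ robots that each run the position controller of [1], with scalar gains $\Lambda_p,K_v,\Gamma_v>0$ and the learned force as feed-forward term. As in the position analysis there, the commanded thrust vector is taken to be realized exactly.

For a robot of mass $\mu$, let $\tilde p$ be the position error and let $\tilde v=\dot{\tilde p}+\Lambda_p\tilde p$. The closed loop is

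$$\mu\dot{\tilde v}+(K_v+\mu\Gamma_v)\tilde v+K_v\Gamma_v\int_0^t\tilde v=\epsilon_f,\tag{15}$$

where $\epsilon_f$ is that robot's force block of $F-\hat F$ at the actual configuration.

**Assumption 1.** The true and learned encoders of each type extend to $\gamma$-Lipschitz functions of relative position and velocity that vanish outside the interaction volume. The decoder $\rho$ is $L$-Lipschitz. Each robot starts on its planned trajectory. Along the plan, for each robot and at all times:

1. the relative states inside its interaction volume lie in $\mathcal X$, and form a swarm with $\Delta_k\le\beta$;
2. at most $n$ other robots have relative states within $2\eta$ of that volume, where $n\ge k$ and $\eta>0$.

The two numbered conditions can be checked during planning. For a collision-free plan, $n$ is bounded by a packing number that does not depend on $N$.

**Theorem 9.** *Let Assumption 1 and the hypotheses of Theorem 2 or Theorem 6 hold. Let $E$ be the right side of (4) or (12), respectively, with $\Delta_k(S)$ replaced by $\beta$. Put*

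$$g=\frac2{K_v}\Big(2+\frac1{\Lambda_p}\Big),\qquad\ell=2n\gamma(L+\gamma).$$

*If $g(E+\ell\eta)<\eta$, then for every team size $N$, every robot and all $t\ge0$,*

$$|\tilde p(t)|+|\dot{\tilde p}(t)|\le\frac{gE}{1-g\ell}.$$

*Proof.* By (15), the transfer function from $\epsilon_f$ to $\tilde v$ is

$$\frac{s}{s+\Gamma_v}\cdot\frac1{\mu s+K_v}.$$

Its two factors have $L^\infty$ gains at most $2$ and $1/K_v$. Also $\|\tilde p\|_\infty\le\|\tilde v\|_\infty/\Lambda_p$ and $\|\dot{\tilde p}\|_\infty\le2\|\tilde v\|_\infty$. So the gain from $\epsilon_f$ to $|\tilde p|+|\dot{\tilde p}|$ is at most $g$.

Let $e(t)$ be the maximum of $|\tilde p|+|\dot{\tilde p}|$ over all robots and all times up to $t$. While $e(t)\le\eta$, each relative state is within $2e(t)$ of its planned value. Thus only the $n$ robots of Assumption 1 contribute to the latent sums.

The force error is at most $E$ on the plan, and hence at most $E+\ell e(t)$ at the actual configuration. This gives $e(t)\le g(E+\ell e(t))$. Since $e$ is continuous and $e(0)=0$, the hypothesis prevents $e$ from reaching $\eta$. It also implies $g\ell<1$, and the bound follows. ∎

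## VII. Conclusion

We determined the number of training neighbors at which a heterogeneous deep set that fits the data must have learned the true additive features. From that number on, its error on a swarm of any size is controlled by the training error and a computable coverage gap, and this control carries over to closed-loop tracking. With one neighbor fewer, the model can fail without any warning from its latent vector. Latent width therefore has a cost in robots as well as in computation.

Three limitations remain. The true interaction is assumed to be a deep set of finite latent dimension. The constants are explicit in Theorem 6 but not at the sharp threshold. Finally, collision-free training data are shown to suffice only in the three-robot case, and the general theorem measures the training error over all tuples of neighbors.
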